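# Directed Unsplittable Shortest Path Routing with Unit Capacities Is NP-Hard to Approximate within $|A|^{2/3-\epsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsplittable shortest path routing (USPR) of a commodity set $K$ in a digraph $D=(V,A)$ sends each commodity along its unique shortest path under one common set of arc lengths. Bley proved that the minimum congestion of an USPR is approximable within $\min\{|A|,|K|\}$. For unit capacities and unit demands, his lower bound is $2-\epsilon$.

We raise this lower bound to $(|V|+|A|+|K|)^{2/3-\epsilon}$, unless $\mathcal P=\mathcal{NP}$. The bound holds in multistage networks of constant depth, that is, in layered digraphs whose commodities all lead from the first layer to the last.

The exponent $2/3$ is optimal for multistage networks. For uniform capacities and arbitrary demands, we give an $\mathcal O(|A|^{2/3}\log^{1/3}|A|)$-approximation algorithm for such networks of any depth. In arbitrary digraphs with uniform capacities we obtain the ratio $\mathcal O(|A|^{6/7})$, and the ratio $\mathcal O(h^{4/3}\min\{|A|,|K|\}^{2/3})$ if some optimal routing has at most $h$ arcs per path.

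We also construct instances with unit capacities and demands that can be routed on paths which pairwise share at most one node, although every USPR has congestion at least $|A|^{2/3-o(1)}$.

**Keywords:** Shortest Path Routing, Uniform Capacities, Inapproximability, Congestion Games

## 1 Introduction

The operator of a network that runs a shortest path protocol chooses the link lengths, and the lengths determine the routes. If traffic may not be split, each demand must have exactly one shortest path. The problem Min-Con-USPR asks for such lengths that minimize the largest ratio of flow to capacity. We study this problem in digraphs whose arcs all have the same capacity.

Bley [4] showed that Min-Con-USPR with arbitrary capacities is $\mathcal{NP}$-hard to approximate within $\mathcal O(|V|^{1-\epsilon})$, and that it is approximable within $\min\{|A|,|K|\}$. His reduction uses arcs of small capacity to keep large demands off certain routes. For unit capacities and unit demands it gives the factor $2-\epsilon$ [4, Theorem 4.2]. This leaves open whether polynomial hardness is caused by shortest path routing itself or by the spread of the capacities. If the paths may be chosen freely and the capacities are uniform, randomized rounding achieves the ratio $\mathcal O(\log|A|/\log\log|A|)$ [11]. Chuzhoy et al. [6] give a matching hardness result for that problem in digraphs.

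Every USPR is *consistent*: two paths that visit $u$ and later $v$ agree between these nodes. Not every consistent path system is an USPR. Ben-Ameur and Gourdin [2] and Bodwin [5] study which systems are, and Cizma and Linial [7] study how far from shortest the paths of a consistent system can be. Consistency constraints are also used in exact methods for Min-Con-USPR; see Benhamiche and Chopin [3]. For digraphs with uniform capacities, we know of no earlier polynomial inapproximability bound and of no earlier ratio $|A|^{1-\Omega(1)}$.

Our proofs use three known tools.

- Two different path systems with the same terminals and the same arc loads certify that neither is an USPR. Such certificates are central to [5].
- Behrend's sphere construction [1] forces unique paths in layered graphs. Convexity is used in this way by Hesse [10] and by Coppersmith and Elkin [8], among others.
- Rosenthal's potential [12] bounds the length of improvement sequences in congestion games.

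Section 2 fixes the notation. In Section 3, we construct instances in which USPR is worse than consistent routing by a factor $|A|^{2/3-o(1)}$. In Section 4, we derive the inapproximability bound from this construction. Section 5 presents a congestion game whose approximate equilibria yield *unique* shortest paths, and with it our algorithm for arbitrary digraphs. Section 6 treats multistage networks, where the upper and lower exponents agree. Table 1 lists the results, all of which concern directed graphs.

| Instances with uniform capacities | Hardness (unit demands) | Approximation (any demands) |
|---|---|---|
| all digraphs, from [4] | $2-\epsilon$ | $\kappa$ |
| all digraphs | $\lvert A\rvert^{2/3-\epsilon}$ | $\mathcal O(\lvert A\rvert^{6/7})$ |
| optimal paths have at most $h$ arcs, for a fixed $h\ge106$ | $\kappa^{2/3-\epsilon}$ | $\mathcal O(\kappa^{2/3})$ |
| multistage networks | $\lvert A\rvert^{2/3-\epsilon}$ | $\mathcal O(\lvert A\rvert^{2/3}\log^{1/3}\lvert A\rvert)$ |

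Table 1: Bounds for Min-Con-USPR, where $\kappa:=\min\{|A|,|K|\}$.

## 2 Unsplittable shortest path routing with uniform capacities

Let $D=(V,A)$ be a simple digraph. Each commodity $(s,t)\in K$ has $s\ne t$, a positive integer demand $d_{(s,t)}$, and at least one $(s,t)$-path. Paths do not repeat nodes. We scale the common capacity to one. A *unit instance* is one in which all demands are one as well.

A *routing* consists of one path per commodity. Its *congestion* is the largest total demand on an arc. A *metric* is a vector $\lambda$ of positive arc lengths.

> **Problem:** Min-Con-USPR with uniform capacities
>
> **Instance:** A digraph $D$, commodities $K$, and demands $d$.
>
> **Solution:** An integer metric under which every commodity has a unique shortest path.
>
> **Objective:** Minimize the congestion of the routing formed by these paths.

Rational metrics can be scaled to integers. To *break the ties* of an integer metric, number the arcs $a_1,\dots,a_{|A|}$ and replace $\lambda_{a_i}$ by $2^{|A|+1}\lambda_{a_i}+2^i$, as in [4]. All shortest paths then become unique, and those that were already unique are preserved.

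Let $L^{USPR}$ and $L^{CR}$ be the minimum congestion of an USPR and of a consistent routing, respectively. Subpaths of unique shortest paths are unique shortest paths, so $L^{CR}\le L^{USPR}$. Let $L^{CR}_h$ be the minimum congestion of a consistent routing with at most $h$ arcs per path, or $\infty$ if there is none.

**Definition 2.1** *An instance is a* multistage network of depth $h$ *if $V$ is partitioned into layers $V_0,\dots,V_h$, every arc leads from one layer to the next, and $K\subseteq V_0\times V_h$.*

Both our lower and our upper bounds rely on the following fact.

**Lemma 2.2** *Let $u\ne v$. In a consistent routing of congestion $L$, the paths that visit $u$ and later $v$ have total demand at most $L$.*

**Proof.** These paths have the same $(u,v)$-subpath, and hence a common arc. □

## 3 Relation to consistent routing

We first build a fixed network in which each terminal pair has one *good* and one *bad* path, and in which no metric prefers all the good paths. We then replace each node by a set of nodes and each terminal pair by a bundle of commodities. Along its good path, a bundle can be routed with congestion one. Along its bad path, it must pass through a small set of node pairs, which Lemma 2.2 makes expensive.

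### 3.1 Good and bad words

Let $\ell\ge3$ and $r\ge2$ be integers, let $X:=\mathbb Z_{9r}^{\ell}$, and let $q:=|X|=(9r)^\ell$. Let $S\subseteq\{0,\dots,r-1\}^\ell$ be a largest set of vectors of equal Euclidean norm. There are at most $\ell r^2$ possible norms, so $|S|\ge r^{\ell-2}/\ell$. Put
$$\Omega:=X\times S\times X,\qquad g:=q|S|.$$
A *type* is one of the following maps of $\omega=(x,b,y)\in\Omega$:
$$\mathsf F(\omega)=(x,b,y),\qquad \mathsf M(\omega)=(x,b),\qquad \mathsf Y(\omega)=y,\qquad \mathsf Z(\omega)=0,$$
$$\mathsf N_j(\omega)=x+jb\in X\qquad(j=1,\dots,10).$$

We consider words $(\pi_0,\dots,\pi_n)$ of types that begin and end with the same letter, called the *base*. A word is *good* in the following three cases.

- **(G1)** The base is $\mathsf F$. All letters are $\mathsf F$, except for one $\mathsf M$ and one later $\mathsf Y$.
- **(G2)** The base is $\mathsf F$. All letters are $\mathsf F$, except for one $\mathsf Z$.
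- **(G3)** The base is $\mathsf M$. All letters are $\mathsf M$, except for $\mathsf N_1,\dots,\mathsf N_{10}$, which occur once each and in this order.

A word is *bad* in the following two cases.

- **(B1)** The base is $\mathsf F$, and three consecutive letters read $\mathsf{YFY}$ or $\mathsf N_j\mathsf M\mathsf N_j$ for some $j$.
- **(B2)** The base is $\mathsf M$, and $\mathsf Z$ occurs at least twice.

A *trace* of a word is a sequence $(\xi_0,\dots,\xi_n)$ for which there are *witnesses* $\omega_1,\dots,\omega_n\in\Omega$ with
$$\xi_{i-1}=\pi_{i-1}(\omega_i),\qquad \xi_i=\pi_i(\omega_i)\qquad(i=1,\dots,n).$$
The *canonical trace* of $\omega$ is $(\pi_0(\omega),\dots,\pi_n(\omega))$.

**Lemma 3.1** *Consider a word with base $\beta$.*

*(i) If the word is good, then any two entries of the canonical trace of $\omega$ determine $\beta(\omega)$.*

*(ii) If the word is good, then the canonical trace of $\omega$ is the only trace with $\xi_0=\xi_n=\beta(\omega)$.*

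*(iii) If the word is bad, then there are positions $i<j$ such that $(\xi_i,\xi_j)$ takes at most $|\beta(\Omega)|/g$ values over all traces.*

**Proof.** (i) This is clear if one of the two letters is $\beta$, or if they are $\mathsf M$ and $\mathsf Y$. Otherwise they are $\mathsf N_i$ and $\mathsf N_j$ with $i<j$. The entries then determine $(j-i)b$ modulo $9r$. The coordinates of this vector lie in $[0,9r)$, so they determine $b$, and then $x$.

(ii) Let $\omega=(x,b,y)$. The two witnesses on either side of an inner letter $\pi$ have the same image under $\pi$. In case (G2), all witnesses therefore equal $\omega$.

In case (G1), the witnesses before $\mathsf M$ and after $\mathsf Y$ equal $\omega$, and those in between have a common value $\omega'$. Since $\mathsf M(\omega')=\mathsf M(\omega)$ and $\mathsf Y(\omega')=\mathsf Y(\omega)$, we have $\omega'=\omega$.

In case (G3), the witnesses have $\mathsf M$-value $(x,b)$ before $\mathsf N_1$ and after $\mathsf N_{10}$. Between $\mathsf N_j$ and $\mathsf N_{j+1}$ they have a common $\mathsf M$-value $(x_j,b_j)$. Let $\zeta_j$ be the entry of the trace at $\mathsf N_j$. Then
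$$\zeta_1=x+b,\qquad \zeta_{10}=x+10b,\qquad \zeta_{j+1}-\zeta_j=b_j .$$
Hence $b_1+\dots+b_9=9b$ modulo $9r$. Both sides have coordinates in $[0,9r)$, so equality holds over the integers. All vectors of $S$ have the same norm, which gives
$$\sum_{j=1}^9\|b_j-b\|^2=18\|b\|^2-2\langle 9b,b\rangle=0 .$$
Thus $b_j=b$ for all $j$. It follows that $\zeta_j=x+jb$ and $x_j=x$, so the trace is canonical.

(iii) In case (B1), the entries at the two outer letters of the three are equal elements of $X$. This leaves at most $q=|\Omega|/g$ pairs. In case (B2), the entries at two letters $\mathsf Z$ form the single pair $(0,0)$, and $|\mathsf M(\Omega)|/g=1$. □

### 3.2 An unsolvable pattern

**Definition 3.2** *A* pattern *$(G,\mathcal T)$ is a multistage network $G$ with a set $\mathcal T$ of terminal pairs and a type $\pi_u$ at each node $u$. A path is good or bad if its word of types is. We require that each pair in $\mathcal T$ is joined by at least one good path, by at most three bad paths, and by no other path.*

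*A metric* solves *a pair if the pair has a unique shortest path and this path is good. The pattern is* solvable *if some metric solves all of its pairs.*

This definition treats types as formal letters, so it does not depend on $\ell$ and $r$.

**Lemma 3.3** *There is a pattern $(H,\mathcal L)$ of depth 104 with the following properties.*

*(i) Each pair $\Lambda\in\mathcal L$ is joined by exactly two paths, a good path $P_\Lambda$ and a bad path $Q_\Lambda$.*

*(ii) Any two of the paths $P_\Lambda$ share at most one node.*

*(iii) The pattern is not solvable.*

**Proof.** In the first part of the proof, we move 18 tokens among 18 wires. The wires will give the good words, and the tokens the bad ones.

The *wide* wires $a_1,\dots,a_{12},p_1,\dots,p_4$ have base $\mathsf F$ and initially hold the tokens $\tau_1,\dots,\tau_{16}$. The *narrow* wires $m_1,m_2$ have base $\mathsf M$ and initially hold $\mu_1,\mu_2$. In each step every wire shows a type, which is its base unless stated otherwise. There are three kinds of steps.

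- *Carry a token to a wide wire $w$.* The token must be on a wide wire. It changes places with the token on $w$, or stays if it is already there.
- *Swap $m_1$ with $m_2$ or with some $a_j$.* The two tokens change places, and both wires show $\mathsf M$.
- *Mark $w$ by $\pi$.* No token moves, and $w$ shows $\pi$.

We perform the following five phases.

1. For $j=1,\dots,10$: carry $\tau_j$ to $a_j$, swap $m_1$ with $a_j$, mark $m_1$ by $\mathsf N_j$, swap $m_1$ with $m_2$, and mark $m_2$ by $\mathsf N_j$.
2. For $j=1,2$: carry $\mu_j$ to $p_{2j-1}$, mark this wire by $\mathsf Z$, carry $\mu_j$ to $p_{2j}$, and mark this wire by $\mathsf Z$.
3. For $j=1,2$: carry $\mu_j$ to $a_{10+j}$, swap $m_1$ with $a_{10+j}$, and swap $m_1$ with $m_2$.
4. For $j=1,\dots,6$: carry $\tau_{10+j}$ to $a_{2j-1}$, mark this wire by $\mathsf Y$, carry $\tau_{10+j}$ to $a_{2j}$, and mark this wire by $\mathsf Y$.
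5. For $j=1,\dots,15$: carry $\tau_j$ to its initial wire.

These are $50+8+6+24+15=103$ steps. In Phase 1, token $\tau_j$ stays on wide wires until its own round. After Phase 1 the wires $m_1,m_2$ hold $\tau_9,\tau_{10}$, and after Phase 3 they hold $\mu_1,\mu_2$ again. Hence all steps are legal, and every token ends on its initial wire.

Let $\sigma_i$ be the permutation of the wires in step $i$. It is a transposition or the identity, and $w$ and $\sigma_iw$ show the same type in that step. The word of a wire lists the types it shows, with its base added at both ends. The word of a token lists the types shown by the wires it occupies, with the base of its initial wire added at both ends.

The words of $a_j$, $p_j$, and $m_j$ have the forms (G1), (G2), and (G3), respectively. For $j\le10$, the word of $\tau_j$ contains $\mathsf N_j\mathsf M\mathsf N_j$. For $j>10$, it contains $\mathsf{YFY}$. The words of $\mu_1$ and $\mu_2$ contain $\mathsf Z$ twice. So all wire words are good and all token words are bad.

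In the second part, we build a digraph in which the only paths between paired terminals follow a wire or a token. Let $\Gamma$ be the quotient of $\mathbb F_2^{103}$ by the span of the all-ones vector. Let $e_1,\dots,e_{103}\in\Gamma$ be the images of the unit vectors. They are nonzero and distinct.

A *line* is a pair $\Lambda=(w,z)$ of a wire $w$ and an element $z\in\Gamma$. Each line has its own source $s_\Lambda$ in layer 0 and its own sink $t_\Lambda$ in layer 104, both typed by the base of $w$. We identify $\Lambda$ with $(s_\Lambda,t_\Lambda)$ and let $\mathcal L$ be the set of all lines. For $1\le i\le103$, the nodes of layer $i$ are the two-element sets
$$\{(w,z),\ (\sigma_iw,\ z+e_i)\}.$$
These sets partition $\mathcal L$. Such a node has the type that $w$ shows in step $i$.

Let $P_\Lambda$ lead from $s_\Lambda$ through the 103 nodes that contain $\Lambda$ to $t_\Lambda$. The digraph $H$ is the union of these paths. Each $P_\Lambda$ has the word of a wire and is therefore good. Two lines can meet in layer $i$ only if their second coordinates differ by $e_i$. This proves (ii), and it shows that the paths $P_\Lambda$ partition the arcs.

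A path from $s_{(w,z)}$ to the last layer is determined by the set $I$ of layers in which it changes its line. It ends on a line with second coordinate $z+\sum_{i\in I}e_i$. To reach $t_{(w,z)}$, it must therefore have $I=\emptyset$ or $I=\{1,\dots,103\}$. The first choice gives $P_{(w,z)}$. With the second choice, the first coordinate follows the token that starts on $w$. This path does reach $t_{(w,z)}$, and it has the bad word of that token. We call it $Q_{(w,z)}$. This proves (i).

Changing lines in a given layer is a bijection of $\mathcal L$, so the paths $Q_\Lambda$ also partition the arcs. Hence $\sum_\Lambda\lambda(P_\Lambda)=\sum_\Lambda\lambda(Q_\Lambda)$ for every metric $\lambda$, which proves (iii). □

### 3.3 From patterns to unit instances

Let $(G,\mathcal T)$ be a pattern. For a node $u$ and $\omega\in\Omega$, write $u^\omega:=(u,\pi_u(\omega))$. The unit instance $G^\Omega$ consists of

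- the nodes $u^\omega$ for the nodes $u$ of $G$,
- the arcs $(u^\omega,v^\omega)$ for the arcs $(u,v)$ of $G$, and
- the commodities $(s^\omega,t^\omega)$ for $(s,t)\in\mathcal T$.

Here $\omega$ ranges over $\Omega$, and objects that arise several times are included once. The commodities that come from $(s,t)$ form its *bundle*, which has $|\pi_s(\Omega)|$ members.

The instance $G^\Omega$ is a multistage network of the same depth as $G$. Each of its paths projects to a path $P$ of $G$, and the paths with projection $P$ correspond to the traces of the word of $P$. Let $P^\omega$ be the path given by the canonical trace of $\omega$. If $P$ is good, then $P^\omega$ depends only on its end nodes, by Lemma 3.1(ii).

**Lemma 3.4** *Let $(G,\mathcal T)$ be a pattern.*

*(i) Choose a good path $P$ for each pair, so that every arc of $G$ lies on at most $c$ chosen paths. Then the paths $P^\omega$ form a routing of $G^\Omega$ with congestion at most $c$. If the chosen paths form an USPR, then so do the paths $P^\omega$.*

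*(ii) If the pattern is not solvable, then every USPR of $G^\Omega$ has congestion at least $g/(3|\mathcal T|)$.*

**Proof.** (i) By Lemma 3.1(i), the paths of two commodities of one bundle share at most one node. This gives the congestion bound.

Suppose that the chosen paths are the unique shortest paths of a metric on $G$. Give every arc of $G^\Omega$ the length of its projection. A shortest $(s^\omega,t^\omega)$-path then projects to the chosen $(s,t)$-path $P$. By Lemma 3.1(ii), it equals $P^\omega$.

(ii) Suppose that $\lambda$ defines an USPR of $G^\Omega$ with congestion $L<g/(3|\mathcal T|)$. Let $Q$ be a bad path of a pair $(s,t)$. By Lemmas 3.1(iii) and 2.2, at most $L|\pi_s(\Omega)|/g$ commodities have a route that projects to $Q$.

Choose $\omega\in\Omega$ uniformly at random. Since $\pi_s\in\{\mathsf F,\mathsf M\}$, the commodity $(s^\omega,t^\omega)$ is uniformly distributed in its bundle. Its route thus projects to $Q$ with probability at most $L/g$. There are at most $3|\mathcal T|$ such paths $Q$. Hence there is an $\omega$ such that, for every $(s,t)\in\mathcal T$, the route of $(s^\omega,t^\omega)$ projects to a good path $P$. By Lemma 3.1(ii), this route is $P^\omega$.

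Give each arc $(u,v)$ of $G$ the length $\lambda_{(u^\omega,v^\omega)}$. For any other $(s,t)$-path $R$, the path $R^\omega$ has the same ends as $P^\omega$ and is therefore strictly longer. So this metric solves the pattern. □

**Proposition 3.5** *There is an infinite family of unit instances, all multistage networks of depth 104, such that*

*(i) the commodities can be routed on paths that pairwise share at most one node, so that $L^{CR}=1$, and*

*(ii) $L^{USPR}\ge|A|^{2/3}\,2^{-\mathcal O(\sqrt{\log|A|})}$.*

**Proof.** Take $H^\Omega$ with $r=2^\ell$, and route on the paths $P_\Lambda^\omega$. Claim (i) follows from Lemma 3.1(i) within a bundle and from Lemma 3.3(ii) for different bundles.

Since $H$ is fixed, we have $q\le|A|=\mathcal O(q^3)$. Moreover, $q\ge2^{\ell^2}$ and $|S|\ge q/(36^\ell\ell)$. Lemma 3.4(ii) gives $L^{USPR}=\Omega(g)\ge q^2\,2^{-\mathcal O(\ell)}$, which implies (ii). □

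## 4 Inapproximability results

A minimal unsolvable set of lines of $H$ can serve as a boolean variable.

**Theorem 4.1** *For every $\epsilon\in(0,2/3)$, it is $\mathcal{NP}$-hard to distinguish between*
$$L^{USPR}\le2\qquad\text{and}\qquad L^{USPR}>2\,(|V|+|A|+|K|)^{2/3-\epsilon},$$
*even for unit instances that are multistage networks of depth 106.*

**Proof.** We reduce from satisfiability of formulas with the following properties. Each clause has at most three literals, these are all positive or all negative, and each literal occurs at most twice in the formula.

The $\mathcal{NP}$-complete problem 3-SAT [9] reduces to this version in a standard way. For a variable with $k$ occurrences, introduce variables $u_i,u_i'$ and clauses $(u_i\vee u_i')$ and $(\bar u_i'\vee\bar u_{i+1})$ for $i\in\mathbb Z_k$. These clauses hold exactly if all $u_i$ have one value and all $u'_i$ have the other. Replace the $i$-th occurrence by $u_i$ if it is positive and by $u_i'$ if it is negative.

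Let $\mathcal M\subseteq\mathcal L$ be inclusionwise minimal such that $(H,\mathcal M)$ is not solvable. This is a fixed finite set, independent of the formula. A single line is solvable, so $\mathcal M$ contains two distinct lines $\Lambda^+$ and $\Lambda^-$.

Consider a formula with $n$ variables and clauses in total. Take a separate copy $H_u$ of $H$ for each variable $u$, and define the following *requirements*:

- $\{(u,\Lambda)\}$, for each variable $u$ and each $\Lambda\in\mathcal M\setminus\{\Lambda^+,\Lambda^-\}$;
- $\{(u,\Lambda^+):u\text{ occurs in }C\}$, for each positive clause $C$;
- $\{(u,\Lambda^-):u\text{ occurs in }C\}$, for each negative clause $C$.

Each requirement $R$ involves only one line $\Lambda$. We add a terminal pair $(s_R,t_R)$ of two new nodes, both with the type of $s_\Lambda$. For every $(u,\Lambda)\in R$, we add an arc from $s_R$ to the copy of $s_\Lambda$ in $H_u$, and an arc from the copy of $t_\Lambda$ in $H_u$ to $t_R$. Let $G$ be the resulting digraph and $\mathcal T$ the set of the new pairs.

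The $(s_R,t_R)$-paths are exactly the extensions of $P_\Lambda$ and $Q_\Lambda$ in $H_u$, for $(u,\Lambda)\in R$. Repeating the base at both ends leaves a good word good and a bad word bad. Thus $(G,\mathcal T)$ is a pattern of depth 106 and size $\mathcal O(n)$.

First, suppose that the formula has a satisfying assignment. On $H_u$, use a metric that solves $\mathcal M\setminus\{\Lambda^-\}$ if $u$ is true, and one that solves $\mathcal M\setminus\{\Lambda^+\}$ if $u$ is false. Both exist by minimality. Every requirement now has a member $(u,\Lambda)$ such that $\Lambda$ is solved in $H_u$. Give the two new arcs of one such member length one, and give the new arcs of the other members a sufficiently large length.

This metric solves $(G,\mathcal T)$. Each $(u,\Lambda)$ belongs to at most two requirements, and the paths $P_\Lambda$ are arc-disjoint. By Lemma 3.4(i), the instance $G^\Omega$ has $L^{USPR}\le2$.

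Conversely, suppose that some metric solves $(G,\mathcal T)$. Then every requirement has a member $(u,\Lambda)$ such that $\Lambda$ is solved in $H_u$. Set $u$ to true exactly if $\Lambda^+$ is solved in $H_u$. This satisfies the positive clauses. Every negative clause has a variable $u$ such that $\Lambda^-$ is solved in $H_u$. The requirements of the first kind then show that all of $\mathcal M\setminus\{\Lambda^+\}$ is solved in $H_u$. Hence $\Lambda^+$ is not, and $u$ is false. So the formula is satisfiable.

By Lemma 3.4(ii), an unsatisfiable formula therefore gives $L^{USPR}\ge g/(3|\mathcal T|)$.

Finally, fix $\ell$ and let $r:=n$. The instance $G^\Omega$ can be built in polynomial time, and
$$|V|+|A|+|K|=\mathcal O(nq^3)=\mathcal O(n^{3\ell+1}),\qquad \frac{g}{3|\mathcal T|}=\Omega(n^{2\ell-3}).$$
Choose $\ell$ with $(2\ell-3)/(3\ell+1)>2/3-\epsilon$. The claimed gap then holds for all sufficiently large $n$. □

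## 5 Approximation algorithms

We now allow arbitrary demands. Our algorithm charges the traffic for the load of each node it visits, and refunds part of the charge for the load of each arc it uses. A detour has more new arcs than new nodes, so taking a detour lowers its price. A selfish player therefore leaves its path whenever there is a tie, and an equilibrium consists of unique shortest paths.

### 5.1 A congestion game

Let $\gamma:=d_{\max}/|K|$. Represent each commodity $(s,t)$ by $\lceil d_{(s,t)}/\gamma\rceil$ *players*, and let $p\le|K|^2$ be the number of all players. The game has integer parameters $h\ge1$ and $E\ge4h+20$. We put
$$T:=4hE,\qquad \delta:=1/(T+E).$$
It also has a *surcharge* $\varphi:\{0,\dots,T\}\to\mathbb Q_{>0}$ with
$$0\le\varphi(j+1)-\varphi(j)\le1,\qquad \varphi(0)\le \frac{E}{4h},\qquad \varphi(T)\ge E. \tag{C1}$$

In a *state*, each player is either *idle* or *active* on a path between its terminals. Let $n_v$ and $n_a$ be the numbers of active players on node $v$ and on arc $a$. Let $y_v:=\min\{n_v,T\}$ and $y_a:=\min\{n_a,T\}$. The state defines the arc lengths
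$$\lambda_a:=y_v-y_a+\varphi(y_a)>0\qquad\text{for }a=(u,v). \tag{1}$$
A path $P$ with first node $s$ has the cost
$$c(P):=\sum_{v\in P}y_v+\sum_{a\in P}\bigl(\varphi(y_a)-y_a\bigr)=y_s+\lambda(P).$$
An active player pays the cost of its path. An idle player pays $T+E-3$.

Fix any node $v_0\in P$, and match each arc $a$ of $P$ to its end node $v$ that is farther from $v_0$ along $P$. Since $y_a\le y_v$, condition (C1) gives $y_v-y_a+\varphi(y_a)\ge\varphi(y_v)\ge\varphi(y_a)$. Hence
$$c(P)\ \ge\ y_{v_0}+\sum_{v\in P,\,v\ne v_0}\varphi(y_v)\ \ge\ y_{v_0}+\sum_{a\in P}\varphi(y_a). \tag{2}$$

Call $P$ *cheap* if $c(P)\le T+E-2$. By (2) and (C1), every arc of a cheap path has $n_a<T$. Our second condition on $\varphi$ is that, in every state, every cheap path $P$ satisfies
$$\sum_{a\in P}\bigl(\varphi(y_a+1)-\varphi(y_a)\bigr)\le1-\delta. \tag{C2}$$

> **Algorithm 5.1** ChargeAndRefund$(h,E,\varphi)$
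>
> 1. Start with all players idle.
> 2. While some player can lower its payment by at least $\delta$ by changing its own choice, perform such a change.
> 3. Take the metric (1) of the final state, scale it to integers, break its ties, and return it.

**Lemma 5.1** *Assume (C1) and (C2). Then ChargeAndRefund runs in time polynomial in $T$ and the input size. If $\rho$ players are idle at the end, the returned USPR has congestion at most $\gamma(T+\rho)$.*

**Proof.** Write $\bar j:=\min\{j,T\}$. In a state with $\rho$ idle players, Rosenthal's potential is
$$\sum_{v\in V}\sum_{j=1}^{n_v}\bar j+\sum_{a\in A}\sum_{j=1}^{n_a}\bigl(\varphi(\bar j)-\bar j\bigr)+(T+E-3)\rho .$$
When a player moves, the potential changes by the same amount as that player's payment. It is nonnegative, because inserting the players one at a time adds a positive payment for each. Initially it is less than $p(T+E)$. So there are at most $p(T+E)^2$ moves.

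To find the best path for a player, remove the player, add one to all counts $n_v$ and $n_a$, and compute a shortest path for the resulting positive lengths (1). Thus the running time is polynomial.

Consider an active player in the final state. Its path $P$ is cheap, since otherwise the player would become idle. We claim that $P$ is the unique shortest path between its ends under (1).

Suppose that $P'\ne P$ has the same ends and $\lambda(P')\le\lambda(P)$. Then $c(P')\le c(P)$, so $P'$ is cheap as well. Let $P'$ have $k\ge1$ arcs outside $P$. Every node of $P'$ outside $P$ is the tail of one of these arcs, and the first of these arcs has its tail on $P$. So $P'$ has at most $k-1$ nodes outside $P$.

If the player moves to $P'$, then $y_v$ grows by at most one on these nodes, and $y_a$ grows by exactly one on these $k$ arcs. All other values on $P'$ stay the same. By (C2), the new payment is at most
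$$c(P')+(k-1)-k+(1-\delta)\le c(P)-\delta .$$
This contradicts termination and proves the claim.

The returned metric thus routes the commodity of each active player on that player's path. The flow on an arc $a$ is therefore at most $\gamma(n_a+\rho)$. All active paths are cheap, so $n_a<T$. □

To count the idle players, fix a consistent *reference routing* of congestion $L^*\ge d_{\max}$, and assign to each player the reference path of its commodity. At most $L^*/\gamma+|K|$ players have a given arc on their reference paths. This number is at most
$$U:=2L^*/\gamma .$$
Note that $2|K|\le U\le2|K|^2$ and $p\le U\kappa$, where $\kappa=\min\{|A|,|K|\}$.

For the final state, put $w_v:=y_v/(T+E-y_v)$. Since $y_v\le n_v$, we have
$$\sum_{v\in V}w_v\le\sum_{i\text{ active}}\ \sum_{v\in P_i}\frac1{T+E-y_v}, \tag{3}$$
where $P_i$ is the path of player $i$.

**Lemma 5.2** *Assume (C1). In the final state, the number $\rho_h$ of idle players whose reference paths have at most $h$ arcs satisfies*
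$$\rho_h\le\frac{4U}{T}\Bigl(\sum_{v\in V}w_v\Bigr)\Bigl(\sum_{v\in V}y_v\Bigr).$$

**Proof.** Let $P^*$ be the reference path of such a player, and let $\Sigma:=\sum_{v\in P^*}y_v$. By (C1), we have $\varphi(j)-j\le\varphi(0)\le E/(4h)$ for all $j$. After a move to $P^*$, the player would thus pay at most $\Sigma+h+1+E/4$. Since the algorithm has stopped, this amount exceeds $T+E-4$. With $E\ge4h+20$, we get $\Sigma\ge T+E/2$. Using $y_u\le T$, we obtain
$$\sum_{\substack{u,v\in P^*\\u\ne v}}w_uy_v=\sum_{u\in P^*}y_u\,\frac{\Sigma-y_u}{T+E-y_u}\ \ge\ \frac\Sigma2\ \ge\ \frac T2 .$$

Apply Lemma 2.2 with the numbers of players as demands. It shows that two distinct nodes lie together on the reference paths of at most $2U$ players, namely at most $U$ for each order. Summing over the $\rho_h$ players gives $\rho_hT/2\le2U(\sum_vw_v)(\sum_vy_v)$. □

### 5.2 Arbitrary digraphs

**Theorem 5.3** *For digraphs with uniform capacities, one can compute in polynomial time an USPR whose congestion is*

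*(i) at most $202\,h^{4/3}\kappa^{2/3}L^{CR}_h$ for every integer $h\ge1$, and*

*(ii) at most $\mathcal O(|A|^{6/7})\,L^{CR}$.*

**Proof.** We run ChargeAndRefund with
$$\varphi(j):=\frac{E^2}{T+E-j}$$
for all $h\le\kappa$ and all $E$ with $4h+20\le E\le50|K|^2|A|$, and we return the best result.

For $j<T$, we have
$$\varphi(j+1)-\varphi(j)=\frac{\varphi(j)}{T+E-1-j}\le1 .$$
Also $\varphi(0)\le E^2/T=E/(4h)$ and $\varphi(T)=E$, so (C1) holds.

Let $P$ be cheap and let $j:=\max_{a\in P}y_a$. By (2), we have $\sum_{a\in P}\varphi(y_a)\le T+E-2-j$. The sum in (C2) is therefore at most $(T+E-2-j)/(T+E-1-j)\le1-\delta$. So (C2) holds as well.

Fix a reference routing and an integer $h\le\kappa$, and consider the run with
$$E:=\bigl\lceil24\,U(h\kappa^2)^{1/3}\bigr\rceil .$$
This value is among those tried, since $24h\le E\le25U\kappa\le 50|K|^2|A|$.

By (2) and $\varphi\le E$, every active path $P$ satisfies $\sum_{v\in P}\varphi(y_v)\le T+2E\le6hE$. Hence (3) gives $\sum_vw_v\le6hp/E$. Furthermore, $y_v\le(T+E)w_v\le\frac54Tw_v$. Lemma 5.2 now yields
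$$\rho_h\le5U\Bigl(\frac{6hU\kappa}{E}\Bigr)^2\le Uh^{4/3}\kappa^{2/3}.$$
We also have $T\le100\,Uh^{4/3}\kappa^{2/3}$.

Let $\rho'$ be the number of players whose reference paths have more than $h$ arcs. By Lemma 5.1 and $\gamma U=2L^*$, the returned congestion is at most
$$202\,h^{4/3}\kappa^{2/3}L^*+\gamma\rho'. \tag{4}$$
This bound is also valid for $h>\kappa$, because the total demand is at most $\kappa L^*$.

For (i), take a reference routing that attains $L^{CR}_h$. Then $\rho'=0$.

For (ii), take one that attains $L^{CR}$. The reference paths of all players together have at most $U|A|$ arcs, counted with multiplicity. Hence $\gamma\rho'\le2L^*|A|/h$. Now use (4) with $h=\lceil|A|^{1/7}\rceil$. □

## 6 The special case of multistage networks

In a multistage network, a large depth forces the total demand to be small. With a linear surcharge, this removes almost all dependence on the depth.

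**Theorem 6.1** *For multistage networks of depth $h$ with uniform capacities, one can compute in polynomial time an USPR of congestion at most $202\,(1+\ln h)^{1/3}|A|^{2/3}L^{CR}$.*

**Proof.** Take a reference routing with $L^*=L^{CR}$. All of its paths have $h$ arcs. So the total demand is at most $L^*|A|/h$, and $p\le U|A|/h$. If $h>|A|^{1/3}$, every USPR satisfies the claim.

Let $h\le|A|^{1/3}$. We run ChargeAndRefund with
$$\varphi(j):=\frac{j+1}{4h}$$
for all $E$ with $4h+20\le E\le50|K|^2|A|$, and we return the best result. Condition (C1) is immediate. Condition (C2) holds because its left-hand side is at most $1/4$.

Put $\nu:=1+\ln h$ and $\alpha:=(\nu|A|^2)^{1/3}$, and consider the run with $E:=\lceil24U\alpha/h\rceil$. Since $h^2\le\alpha\le h|A|$, this value is among those tried, and $96U\alpha\le T\le100U\alpha$.

Let $\eta_0\ge\dots\ge\eta_h$ be the values $y_v$ on an active path of the final state. Apply (2) at a node with value $\eta_0$. For $1\le i\le h$, this gives $T+E\ge\eta_i\,(1+i/(4h))$, and hence
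$$T+E-\eta_i\ \ge\ (T+E)\,\frac{i}{4h+i}\ \ge\ \frac45\,Ei .$$
Together with $T+E-\eta_0\ge E$, we obtain
$$\sum_{i=0}^h\frac1{T+E-\eta_i}\le\frac{1+\frac54\nu}{E}\le\frac{3\nu}E .$$
By (3), we get $\sum_vw_v\le3\nu p/E\le12\nu U|A|/T$. Moreover, $\sum_vy_v\le p(h+1)\le2U|A|$. By Lemma 5.2, the number of idle players is at most
$$\frac{96\,\nu U^3|A|^2}{T^2}\le U\alpha .$$
Lemma 5.1 bounds the congestion by $101\gamma U\alpha=202\,\alpha L^*$. □

Theorems 4.1, 5.3, and 6.1 together give the following thresholds.

**Corollary 6.2** *Consider Min-Con-USPR with uniform capacities. Let $\epsilon>0$ and assume $\mathcal P\ne\mathcal{NP}$.*

*(i) On multistage networks, the problem is approximable within $\mathcal O(|A|^{2/3}\log^{1/3}|A|)$, but not within $|A|^{2/3-\epsilon}$.*

*(ii) Fix $h\ge106$. On instances that have an optimal USPR with at most $h$ arcs per path, the problem is approximable within $\mathcal O(\kappa^{2/3})$, but not within $\kappa^{2/3-\epsilon}$.*

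Theorem 6.1 compares against $L^{CR}$. It therefore also shows that the exponent in Proposition 3.5 is optimal for multistage networks with uniform capacities.

## 7 Concluding remarks

Directed Min-Con-USPR remains polynomially hard to approximate when all capacities and demands equal one. For uniform capacities, the linear ratio of [4] can be improved by a polynomial factor, but not to $|A|^{2/3-\epsilon}$ unless $\mathcal P=\mathcal{NP}$. On multistage networks, $2/3$ is the exact exponent both for approximability and for the worst-case gap between USPR and consistent routing.

These results are asymptotic. The fixed pattern $H$ is very large, and we have not tried to minimize its size or depth. The metrics computed by our algorithms have polynomial encoding length, but they need not fit the range of lengths that a particular protocol allows.

Two questions remain open. First, for arbitrary digraphs with uniform capacities we have only placed the exponent between $2/3$ and $6/7$. By Theorem 5.3, a stronger lower bound would need instances whose optimal routings contain polynomially long paths. Second, our lower bounds use the arc directions to exclude all paths other than the good and the bad ones. We do not know whether the undirected problem with uniform capacities is polynomially hard to approximate.
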